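\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{example}{{\bf Example}}
\newtheorem{proposition}{{\bf Proposition}}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{remark}{{\bf Remark}}

\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\iauc}{\mathrm{IAUC}}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\iroc}{\mathrm{IROC}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}

\title{Optimal Ranking with Continuous Labels:\\ a Short Proof through Level Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Cl\'emen\c{c}on and Achab on \textit{continuous ranking}: a scoring function is optimal if and only if its integrated $\roc$ curve, or merely the area under it, equals the average of the best values achievable in the bipartite subproblems. Both directions are read off one linear identity, the one behind the Neyman--Pearson lemma. The argument needs no prior description of $\auc$ maximizers, no pairwise formula for the $\auc$, and no continuity of the $\auc$ in the threshold or of the posterior probabilities in the features. The printed statement requires two corrections, which an example shows to be unavoidable: null sets must be disregarded, and the monotone likelihood ratio property is sufficient but not necessary for optimal rules to exist. Everything else is proved as stated, with no added hypothesis.
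\end{abstract}

\section{Introduction}

The problem studied here is to sort objects by a real quantity $Y$ when only a feature vector $X$ is observed, by comparing the values $s(X)$ of a scoring function. For a binary label this is \textit{bipartite ranking}. Its optimal rules are described in \cite{CLV08} by means of pairs of observations, and in \cite{CV09}, \cite{CV10} by means of the level sets of the posterior probability; see also \cite{MW16}. For finitely many ordered labels, see \cite{CRV13} and \cite{UL15}. The case of a continuous label was formulated by Cl\'emen\c{c}on and Achab \cite{CA17}, see also the review \cite{Werner}. They call a rule optimal when it solves all the bipartite problems ``$Y>y$ against $Y<y$'' at once, and they average the corresponding $\roc$ curves into the $\iroc$ curve. A similar average, with other weights, is studied in \cite{GW}. Theorem 1 of \cite{CA17} states that the $\iroc$ curve, and the area $\iauc$ under it, each characterize optimality.

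The purpose of this note is to prove that theorem more simply. The only earlier proof we know is that of \cite{CA17}. It takes the bipartite theory for granted, finds a threshold at which a non-optimal rule loses some $\auc$, and spreads the loss to nearby thresholds by continuity properties that are asserted without proof. We argue directly instead. If the $\iauc$ of $s$ reaches the bound, then for almost every threshold the $\roc$ curve of $s$ is the optimal one. It therefore passes through the point produced by any given level set of the posterior probability, and a linear identity forces $s$ to reproduce that level set. Countably many level sets determine the whole order. The same identity gives the converse.

The identity is classical. It is the usual proof of the Neyman--Pearson lemma (\cite{NP33}, and Theorem 3.2.1 in \cite{LR05}), and it underlies the link between $\roc$ curves and cost-weighted losses, see \textit{e.g.} \cite{MW16}, \cite{DGJV}. The view of ranking as the recovery of level sets comes from \cite{CV09}, \cite{CV10}. Our contribution is to observe that these two ideas yield the entire theorem in about a page, ties and null sets included, and to correct its statement. No result from the ranking literature is used.

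The note is organized as follows. Section \ref{sec:prelim} sets out the notation. Section \ref{sec:optimal} deals with optimal rules and explains the two corrections. The theorem is stated in section \ref{sec:perf}, where the two proofs are also compared. Complete proofs are in the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\I\{\mathcal{E}\}$ for the indicator of an event $\mathcal{E}$, and $u_+=\max(u,0)$.

\subsection{The probabilistic framework}

As in \cite{CA17}, $X$ takes its values in $\X=\mathbb{R}^d$, the pair $(X,Y)$ has a density $f$, and the distribution $F_Y$ of $Y$ has support $[0,1]$. A Borel set $\X_0\subset\X$ is \textit{full} if $\PP\{X\in\X_0\}=1$. Fix any version of the conditional distribution of $Y$ given $X$, carried by $[0,1]$, and put, for $y\in(0,1)$,
$$
\eta_y(x)=\PP\{Y>y\mid X=x\},\qquad p_y=\PP\{Y>y\}\in(0,1).
$$
Being a survival function, $y\mapsto\eta_y(x)$ is right-continuous, and its integral over $(0,1)$ is $m(x)=\E[Y\mid X=x]$. The set of \textit{scoring functions}, \textit{i.e.}\ Borel maps $s:\X\to\mathbb{R}$, is denoted by $\mathcal{S}$.

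\subsection{Bipartite subproblems}

A \textit{test} is a Borel map $\phi:\X\to[0,1]$. Its \textit{size} and \textit{power} at the threshold $y$ are
$$
a_y(\phi)=\E[\phi(X)\mid Y\leq y],\qquad b_y(\phi)=\E[\phi(X)\mid Y>y].
$$
For $s\in\mathcal{S}$, an \textit{$s$-test} is a test of the form $\I\{s>t\}+\gamma\,\I\{s=t\}$, with $t\in[-\infty,+\infty]$ and $\gamma\in[0,1]$. The points $(a_y(\phi),b_y(\phi))$ given by the $s$-tests form the $\roc$ curve of $s$, the parameter $\gamma$ describing the segments that fill in the jumps. This curve is a continuous nondecreasing path from $(0,0)$ to $(1,1)$. We identify it, as in \cite{GV}, with the function
\begin{equation}\label{eq:roc}
\roc_{s,y}(\alpha)=\max\{b_y(\phi):\ \phi\text{ an $s$-test},\ a_y(\phi)\leq\alpha\},\qquad\alpha\in[0,1],
\end{equation}
which is right-continuous and equal to $1$ at $\alpha=1$.\footnote{For completeness: the $s$-tests are totally ordered pointwise and $a_y+b_y$ takes every value in $[0,2]$ on them, so the curve is a Lipschitz image of $[0,2]$. Its compactness gives attainment and right-continuity in \eqref{eq:roc}. For $\alpha\in(0,1)$, the maximum is reached at the least $t$ with $\PP\{s(X)>t\mid Y\leq y\}\leq\alpha$ and the largest admissible $\gamma$. Hence \eqref{eq:roc} is Borel in $(y,\alpha)$, also when $s=\eta_y$.} We set $\roc^*_y=\roc_{\eta_y,y}$ and $\auc^*_y=\int_0^1\roc^*_y(\alpha)\,d\alpha$. That $\roc^*_y$ dominates the other curves will be proved along the way.

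\section{Optimal elements in continuous ranking}\label{sec:optimal}

We first recall the notion of optimality of \cite{CA17}, then the existence criteria to which the main theorem refers.

\subsection{Optimal scoring rules}

\begin{definition}\label{def:opt}{\sc (Optimality)} A rule $s\in\mathcal{S}$ is optimal if there is a full set $\X_0$ such that, for all $y\in(0,1)$,
\begin{equation}\label{eq:opt}
\forall(x,x')\in\X_0^2,\qquad\eta_y(x)<\eta_y(x')\ \Rightarrow\ s(x)<s(x').
\end{equation}
The set of optimal rules is denoted by $\mathcal{S}^*$.
\end{definition}

\begin{remark}\label{rk:version}{\sc (On null sets)} In \cite{CA17}, condition \eqref{eq:opt} is written with $\X_0=\X$, although $\eta_y$ is only determined almost everywhere. Nothing is lost in Definition \ref{def:opt}. One exceptional set serves for all $y$, and a rule is optimal exactly when it satisfies \eqref{eq:opt} on the whole of $\X$, for all $y$, with some version of the conditional distribution. This is checked in the Additional Remarks.
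\end{remark}

\subsection{Existence and characterization}

The four assertions below are those of Proposition 1 in \cite{CA17}. The first is written there with the likelihood ratio $\Phi_y=(1-p_y)\eta_y/(p_y(1-\eta_y))$, which orders $\X$ exactly as $\eta_y$ does.

\begin{proposition}\label{prop:charact} Assertions 1--3 are equivalent, and each is implied by Assertion 4.
\begin{enumerate}
\item For all $x,x'$ in some full set and all $0<y<y'<1$: $\eta_y(x)<\eta_y(x')\Rightarrow\eta_{y'}(x)\leq\eta_{y'}(x')$.
\item $\mathcal{S}^*\neq\emptyset$.
\item $m\in\mathcal{S}^*$.
\item There are $s\in\mathcal{S}$ and nondecreasing functions $\varphi_{u,v}:\mathbb{R}\to\mathbb{R}_+$ such that the conditional densities satisfy $f_{X\mid Y=v}=(\varphi_{u,v}\circ s)\,f_{X\mid Y=u}$ for all $0<u<v<1$.
\end{enumerate}
\end{proposition}

In \cite{CA17} all four assertions are said to be equivalent, and all four enter the main theorem. However, likelihood ratio dependence is known to be stronger than stochastic monotonicity \cite{Leh66}. The next example shows that both of our corrections are needed, even for a smooth positive density.

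\begin{example}\label{ex:counter} Let $g$ be the standard normal density and
$$
f(x,y)=g(x)\bigl(1-\tanh(x)\sin(2\pi y)\bigr),\qquad(x,y)\in\mathbb{R}\times[0,1].
$$
Then $X$ has density $g$, $Y$ is uniform, and $\eta_y(x)=1-y+\tanh(x)\sin^2(\pi y)/\pi$ is strictly increasing in $x$. So $s(x)=x$ satisfies \eqref{eq:opt} on all of $\mathbb{R}$ and is optimal.
\smallskip

\noindent$\bullet$ {\bf Assertion 4 fails.} The derivative in $x$ of $f(x,v)/f(x,u)$ has the sign of $\sin(2\pi u)-\sin(2\pi v)$. This ratio is thus strictly decreasing when $0<u<v<1/4$ and strictly increasing when $1/4<u<v<3/4$. Two nondecreasing functions of the same score cannot order a pair of points in opposite ways. Both families of pairs $(u,v)$ have positive measure, so discarding null sets does not help.
\smallskip

\noindent$\bullet$ {\bf Null sets must be allowed.} Redefine $s(0)=2$. No $\roc$ curve changes, yet $\eta_y(0)<\eta_y(1)$ and $s(0)>s(1)$. Hence no criterion built on $\roc$ curves can force \eqref{eq:opt} at every point for a version of $\eta_y$ fixed in advance.
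\end{example}

\section{Performance measures and the main theorem}\label{sec:perf}

We now turn to the criteria introduced in \cite{CA17}. We do not assume that $\mathcal{S}^*$ is nonempty.

\begin{definition}{\sc (Integrated criteria)} For $s\in\mathcal{S}$ and $\alpha\in(0,1)$, set
$$
\iroc_s(\alpha)=\int_0^1\roc_{s,y}(\alpha)\,F_Y(dy),\qquad\iauc(s)=\int_0^1\iroc_s(\alpha)\,d\alpha.
$$
\end{definition}

\begin{theorem}\label{thm:opt} For any $s^*\in\mathcal{S}$, the three statements below are equivalent.
\begin{enumerate}
\item The rule $s^*$ is optimal, and Assertions 1--3 of Proposition \ref{prop:charact} hold.
\item $\iroc_{s^*}(\alpha)=\E[\roc^*_Y(\alpha)]$ for every $\alpha\in(0,1)$.
\item $\iauc(s^*)=\E[\auc^*_Y]$.
\end{enumerate}
Whether or not an optimal rule exists, all $s\in\mathcal{S}$ and $\alpha\in(0,1)$ satisfy
\begin{equation}\label{eq:bounds}
\iroc_s(\alpha)\leq\E[\roc^*_Y(\alpha)],\qquad\iauc(s)\leq\E[\auc^*_Y].
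\end{equation}
Finally, if $H:(0,1)\to(0,1)$ is strictly increasing, then $(X,Y)$ and $(X,H(Y))$ give the same curve $\iroc_s$ for every $s\in\mathcal{S}$.
\end{theorem}

\noindent{\bf The linear identity.} The proof has a single tool. Let $\phi$ be a test and $q\in[0,1)$. Writing $\eta_y-q=(1-q)\eta_y-q(1-\eta_y)$ gives
\begin{equation}\label{eq:key}
\E\bigl[\phi(X)(\eta_y(X)-q)\bigr]=(1-q)\,p_y\,b_y(\phi)-q\,(1-p_y)\,a_y(\phi).
\end{equation}
Since $\phi\cdot(\eta_y-q)\leq(\eta_y-q)_+$ pointwise, $\phi$ maximizes \eqref{eq:key} among all tests if and only if, on a full set,
\begin{equation}\label{eq:split}
\phi=0\ \text{ where }\eta_y<q\qquad\text{and}\qquad\phi=1\ \text{ where }\eta_y>q.
\end{equation}
The right-hand side of \eqref{eq:key} depends on $\phi$ only through its size and power. The pointwise property \eqref{eq:split} can therefore be read on the $\roc$ plane.

\begin{remark}{\sc (Comparison with the original proof)} The argument in \cite{CA17} is brief because it relies on three facts that it does not prove.
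\begin{itemize}
\item The first is the bipartite optimality theorem, including the strict loss of $\auc$ for every rule that misorders $\eta_y$. Here \eqref{eq:key} replaces it.
\item The second is the continuity in $y$ of the $\auc$, needed both for a fixed rule and for the moving rule $\eta_y$. Here two $\auc$ values at different thresholds are never compared.
\item The third is the joint continuity of $(x,y)\mapsto\eta_y(x)$. It does not follow from the hypotheses: replace $\tanh(x)$ by $\mathrm{sign}(x)/2$ in Example \ref{ex:counter}. Here the right-continuity of a survival function is enough.
\end{itemize}
\end{remark}

\begin{remark}{\sc (On the hypotheses)} The proofs of the equivalence and of \eqref{eq:bounds} use neither the density $f$ nor the structure of $\mathbb{R}^d$. They also apply unchanged when the thresholds are weighted by any probability measure on $(0,1)$ that charges every open subinterval, in place of $F_Y$.
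\end{remark}

\section{Conclusion}

The characterization of optimal rules by the $\iroc$ and $\iauc$ criteria follows from the identity \eqref{eq:key} and a countable family of level sets. The bounds \eqref{eq:bounds} are attained exactly when, outside a null set, the conditional distributions of $Y$ given $X=x$ are totally ordered for stochastic dominance. This condition is strictly weaker than a monotone likelihood ratio.

\section*{Appendix - Technical Proofs}

\subsection*{Proof of Proposition \ref{prop:charact}}

The cycle through the first three assertions follows \cite{CA17}, with right-continuity in $y$ in place of joint continuity. The implication $3.\Rightarrow2.$ is immediate.
\smallskip

\noindent$2.\Rightarrow1.$: Let $s$ be optimal, with full set $\X_0$. If $x,x'\in\X_0$ violated Assertion 1, then \eqref{eq:opt} would give both $s(x)<s(x')$ and $s(x')<s(x)$.
\smallskip

\noindent$1.\Rightarrow3.$: Let $x,x'$ lie in the full set. Assertion 1, applied to $(x,x')$ and to $(x',x)$, says that $y\mapsto\eta_y(x')-\eta_y(x)$ does not take both signs. If this function is positive at some $y$, it is therefore nonnegative everywhere, and positive on an interval by right-continuity. Its integral $m(x')-m(x)$ is then positive.
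\smallskip

\noindent$4.\Rightarrow2.$ (not used in Theorem \ref{thm:opt}): Write $f(x,y)=f_{X\mid Y=y}(x)f_Y(y)$. If $s(x)\geq s(x')$, then $f(x,v)f(x',u)\geq f(x,u)f(x',v)$ for $u<v$. Take $x,x'$ in the full set where the conditional distribution of $Y$ has density proportional to $f(x,\cdot)$, and integrate over $u<y<v$. This gives $\eta_y(x)(1-\eta_y(x'))\geq(1-\eta_y(x))\eta_y(x')$, that is, $\eta_y(x)\geq\eta_y(x')$. So $s$ is optimal.\qed

\subsection*{Proof of Theorem \ref{thm:opt}}

\noindent{\bf The bounds \eqref{eq:bounds}, and $1.\Rightarrow2.$} Fix $y,\alpha\in(0,1)$, and let $s$ satisfy \eqref{eq:opt} for this $y$ on a full set $\X_0$. Take an $s$-test $\phi$ of size $\alpha$ and put
$$
q=\inf\{\eta_y(x):\ x\in\X_0,\ \phi(x)>0\}.
$$
Then $0\leq q<1$, because $\E[\phi(X)(1-\eta_y(X))]=(1-p_y)\alpha>0$. Let $x'\in\X_0$. If $\eta_y(x')<q$, then $\phi(x')=0$. If $\eta_y(x')>q$, then some $x\in\X_0$ has $\phi(x)>0$ and $\eta_y(x)<\eta_y(x')$, so $s(x)<s(x')$ and $\phi(x')=1$. Thus $\phi$ satisfies \eqref{eq:split} and maximizes \eqref{eq:key}. A test of size at most $\alpha$ and of greater power would make \eqref{eq:key} larger. Hence $\roc_{s,y}(\alpha)$ is the greatest power among \textit{all} tests of size at most $\alpha$.

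This applies to $s=\eta_y$, so $\roc_{r,y}(\alpha)\leq\roc^*_y(\alpha)$ for every $r\in\mathcal{S}$. It also applies to any optimal rule, so equality holds for $r\in\mathcal{S}^*$. Integration gives \eqref{eq:bounds} and $1.\Rightarrow2.$
\medskip

\noindent{\bf $2.\Rightarrow3.$} Integrate over $\alpha$ and use Fubini's theorem.
\medskip

\noindent{\bf $3.\Rightarrow1.$} The nonnegative function $\roc^*_y(\alpha)-\roc_{s^*,y}(\alpha)$ has integral zero against $d\alpha\,F_Y(dy)$. So, for $F_Y$-almost every $y$, the two curves agree at almost every $\alpha$, and hence on all of $[0,1]$, being right-continuous and equal at $1$. As $F_Y$ has support $[0,1]$, we can choose a countable set $D$ of such thresholds that is dense in $(0,1)$.

Let $z\in D$ and let $q\in(0,1)$ be rational. The $\eta_z$-test $\psi=\I\{\eta_z>q\}$ maximizes \eqref{eq:key} at the threshold $z$. Since the two curves agree at $\alpha=a_z(\psi)$, there is an $s^*$-test $\phi_{z,q}$ with no larger size and no smaller power than $\psi$. It maximizes \eqref{eq:key} too, so it satisfies \eqref{eq:split}, at the threshold $z$, on a full set. Let $\X_0$ be the intersection of these countably many full sets.

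Suppose that $x,x'\in\X_0$ and $\eta_y(x)<\eta_y(x')$ for some $y\in(0,1)$. By right-continuity in $y$, there are $z\in D$ and a rational $q$ with $\eta_z(x)<q<\eta_z(x')$. Then $\phi_{z,q}(x)=0$ and $\phi_{z,q}(x')=1$. As $\phi_{z,q}$ is a nondecreasing function of $s^*$, we get $s^*(x)<s^*(x')$. So $s^*$ is optimal, and Proposition \ref{prop:charact} gives its Assertions 1--3.
\medskip

\noindent{\bf Invariance.} The events $\{H(Y)>H(y)\}$ and $\{Y>y\}$ coincide. The $\roc$ curve of $s$ for the label $H(Y)$ at the threshold $H(y)$ is therefore $\roc_{s,y}$. The distribution of $H(Y)$ is the image of $F_Y$ under $H$, so the two integrated curves are equal.\qed

\section*{Appendix - Additional Remarks}

Neither remark below is used in the proofs above.

\subsection*{Removing the exceptional set}

We justify Remark \ref{rk:version}. Let $s$ be optimal, with full set $\X_0$, and put, for every $x\in\X$,
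$$
\widetilde\eta_y(x)=\sup\{\eta_y(w):\ w\in\X_0,\ s(w)\leq s(x)\},\qquad\sup\emptyset=0.
$$
By \eqref{eq:opt}, $\widetilde\eta_y=\eta_y$ on $\X_0$. As a nondecreasing function of $s$, $\widetilde\eta_y$ is Borel and satisfies \eqref{eq:opt} for all $(x,x')\in\X^2$. A supremum of nonincreasing right-continuous functions of $y$ is again nonincreasing and right-continuous. So $\widetilde\eta$ defines a version of the conditional distribution with the required property. Conversely, any two versions agree on a full set, for all $y$ at once.

\subsection*{On the Kendall $\tau$}

Proposition 2 of \cite{CA17} states that optimal rules maximize
$$
d_\tau(s)=\PP\{(s(X)-s(X'))(Y-Y')>0\}+\tfrac12\PP\{s(X)=s(X')\},
$$
where $(X',Y')$ is an independent copy of $(X,Y)$. Its proof there goes through Assertion 4, but the result is unaffected by Example \ref{ex:counter}. Let $\rho=\PP\{Y<Y'\mid X,X'\}$. Given $(X,X')$, a rule $s$ contributes $\rho$, $1/2$ or $1-\rho$ to $d_\tau(s)$, according as $s(X)$ is smaller than, equal to or larger than $s(X')$. Let $s^*$ be optimal. Almost surely on $\{s^*(X)\leq s^*(X')\}$, the conditional distribution of $Y'$ stochastically dominates that of $Y$ and both are atomless, so $\rho\geq1/2$. Likewise $\rho\leq1/2$ on $\{s^*(X)\geq s^*(X')\}$. Thus $s^*$ contributes $\max(\rho,1-\rho)$ almost surely, and $d_\tau(s)\leq d_\tau(s^*)$.

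\end{document}
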